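# Transfer the Guaranteed Information: Min-max Causal Regression without Subset Search

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the most robust predictor of a real-valued response when some mechanisms of a causal model may change arbitrarily. Earlier work compares the *do*-predictors of all stable subsets at exponential cost, and leaves open how far the winner is from the best of all predictors. For smooth stable mechanisms of bounded influence, we solve this problem to first order in high dimension: the min-max risk is the worst-case expected inverse of the stable Fisher information. On a fixed sparse DAG, the whole stable set attains this risk. When the DAG may vary across domains, it is attained by reading the stable variables in causal order and stopping once the information guaranteed in every domain has been collected. The whole stable set then loses a factor of at most $\kappa=1.197\ldots$, and searching over all subsets cannot improve this constant. In any dimension and on any DAG, log-concave mechanisms keep the whole stable set within a logarithmic factor of the optimum, which is also sharp.

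## 1 Introduction

A predictor is often deployed in domains that differ from those it was trained on, so it is natural to judge it by its worst-case error. Causal models give this goal a precise form. Some variables are *stable* and keep their generating mechanisms, while the others are *mutable* and may be generated in any way. The aim is the predictor with the smallest worst-case quadratic loss.

Existing optimality results concern cases in which an invariant conditional mean or the causal function is optimal [5, 6]. A recent example is [7], which proves that the stable blanket is optimal under strong interventions or a graphical condition. Graph surgery [3] uses more information by intervening on the mutable variables, but it need not be min-max optimal [4]. Zheng et al. [1] showed that surgery on the whole stable set can even be worse than surgery on a subset. This can happen when a stable child of the response $Y$ descends from a mutable child.

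They therefore compare all stable subsets. Their sequel [2] merges equivalent subsets, which still leaves at least $2^n$ candidates when $Y$ has $n$ stable children. Neither paper bounds the distance from the selected predictor to the unrestricted optimum. The conclusion of [1] asks for a theoretical solution that works in high dimension, and for an extension to DAGs that vary across domains.

We address both questions, optimizing over all measurable predictors. The following example shows what changes.

**Example 1** (Switchable assays). A disease score $Y$ is uniform on $[0,1]$. There are $n=Km$ stable assays $X_1,\dots,X_n$, in $K\ge3$ consecutive blocks of size $m$. A mutable variable $A_0$ selects a compulsory block, and a mutable switch $A_j\in\{0,1\}$ immediately precedes each $X_j$. Assay $j$ is *on* if it lies in block $A_0$ or if $A_j=1$. It is Bernoulli with mean $(1+Y)/3$ when on, and a fair coin otherwise.

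If the mutable variables depend on $Y$ alone, the graphical criterion of [1] fails. Nevertheless, the whole stable set is asymptotically optimal as $m\to\infty$. If the switches may also depend on earlier assays, then for large $K$ every one of the $2^n$ subset predictors is more than 19% worse than the optimum. An asymptotically optimal predictor uses the first $m$ assays that are on.

Thus the right object to transfer is an amount of information, and the variables that supply it are chosen separately for each sample. Our results are as follows.

- Thm. 3.3 gives the min-max risk and an optimal predictor in high dimension, for fixed and for varying DAGs, without assuming a parametric form.
- Thm. 3.4 gives the exact price $\kappa$ of using subset predictors in this regime.
- Thm. 3.1 and Prop. 3.2 give the logarithmic price in arbitrary dimension under log-concavity.
- Prop. 3.5 gives an exact solution in every dimension for Gaussian mechanisms with mutable gains.

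Several ideas come from other areas. Stopping at a fixed level of Fisher information is used by Lai and Siegmund [8] for autoregression, and predictable weights are standard for adaptively collected data [9]. We compute $\kappa$ by the square-root boundary method of Shepp [10]. Our lower bounds adapt the two-point argument of Ziv and Zakai [11] and the van Trees inequality [12]. The difficulty here is that the mutable mechanisms know $Y$ and may depend on it discontinuously. We handle this by comparing each domain with domains whose mutable mechanisms misread $Y$ by a constant.

## 2 Problem Setup & Basic Assumptions

Let $G$ be a DAG over a real response $Y$ and covariates $X=(X_S,X_M)$ with standard Borel ranges. Fix a topological order $\prec$. In all domains, $Y$ has the same conditional Lebesgue density $p_0$ given its parents. Each stable $X_j$ likewise has a fixed conditional density $p_j$ with respect to a probability measure $\nu_j$.

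A domain $e$ assigns an arbitrary Markov kernel to each mutable variable. The family $\mathcal E$ of domains is one of the following.

- **Fixed DAG**, $\mathcal E_G$: each mutable variable depends on its parents in $G$, as in [1].
- **Varying DAG**, $\mathcal E_\prec$: each mutable variable may take any of its predecessors as parents.

We study

$$\mathcal R(f):=\sup_{e\in\mathcal E}\mathbb E_e(Y-f(X))^2,\qquad \mathcal R^*:=\inf_{f\text{ measurable}}\mathcal R(f).$$

The predictors compared in [1, 2] are $f_{S'}:=\mathbb E[Y\mid x_{S'},do(x_M)]$ for $S'\subseteq S$.

**Notations.** Let $U$ collect the variables before $Y$. Number those after $Y$ as $X_1,\dots,X_d$, and let $n$ of them be stable. The index $j$ always ranges over these $d$ variables. Then

$$f_S(x)=\frac{\int y\,q(y,x)\,dy}{\int q(y,x)\,dy},\qquad q(y,x):=p_0(y\mid u)\prod_{j\in S}p_j(x_j\mid pa(x_j)).$$

For stable $j$, regard $\ell_j:=\log p_j$ as a function of the value $y$ of the response. Let $s_j(y):=\int\ell_j'(y)^2p_j\,d\nu_j$ be its Fisher information, which also depends on the other parents of $X_j$. For mutable $j$, put $\ell_j=s_j=0$. The stable score and stable information are

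$$N_k(y):=\sum_{j\le k}\ell_j'(y),\qquad T_k(y):=\sum_{j\le k}s_j(y).$$

We omit the argument when it is the true response, and the subscript when $k=d$. The graph $G_{\overline M}$ is $G$ without the edges into mutable variables.

Sec. 3.1 uses only the first assumption below. Sec. 3.2 uses only the other two.

**Assumption 2.1** (Log-concavity). The density $p_0$ and each stable $p_j$ are log-concave in $y$, and $\mathrm{Var}(Y\mid U)\le\sigma^2$. For each $x$, the function $q(\cdot,x)$ either vanishes or has a finite positive integral.

This covers Gaussian, logistic and Poisson children whose natural parameter is affine in $Y$. The coefficients may depend arbitrarily on the other parents.

**Assumption 2.2** (Regularity). We have $Y\in[0,1]$, and the covariates range over compact metric spaces. For a constant $\Lambda\ge1$:

(i) The functions $\log p_0$ and $\ell_j$, together with their first three $y$-derivatives, are jointly continuous. These derivatives are bounded by $\Lambda$.

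(ii) For all $y,y'$ and all covariate values,
$$\sum_{j\in S}\mathrm{KL}\big(p_j(\cdot\mid y,\ldots)\,\|\,p_j(\cdot\mid y',\ldots)\big)\ge n(y-y')^2/\Lambda .$$

Part (ii) holds if a fixed fraction of the stable variables is always uniformly informative. Which variables these are may depend on the mutable ones.

**Assumption 2.3** (Bounded Influence). Each stable $X_j$ has at most $\Lambda$ stable descendants. Descendants are counted in $G$ when $\mathcal E=\mathcal E_G$, and in $G_{\overline M}$ when $\mathcal E=\mathcal E_\prec$.

The number of mutable variables is unrestricted. We write $O(a)$ and $\tilde O(a)$ for quantities bounded in absolute value by $Ca$ and $Ca\log^Cn$, where $C$ depends only on $\Lambda$. Terms $o(1)$ vanish as $n\to\infty$, uniformly for fixed $\Lambda$.

## 3 Methodology

Sec. 3.1 bounds the loss from using the whole stable set in any dimension. Sec. 3.2 identifies the min-max predictor in high dimension. Sec. 3.3 treats an exactly solvable model and estimated mechanisms. Full proofs are in the appendix.

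### 3.1 The Whole Stable Set in Any Dimension

Let $\rho_t(f):=\sup_eP^e(|f(X)-Y|\ge t)$. The first result says that $f_S$ is near-optimal at every accuracy level at once.

**Theorem 3.1** (Near-optimality of $f_S$). *Suppose Assumption 2.1 holds. For every DAG, either family $\mathcal E$, every predictor $f$ and every $t>0$,*
$$\rho_{2t}(f_S)\le7\rho_t(f).$$
*Consequently, for an absolute constant $C$,*
$$\mathcal R(f_S)\le C\,\mathcal R^*\big(1+\log(\sigma^2/\mathcal R^*)\big).$$

*Proof Sketch:* If $f_S$ overshoots the true value $y$ by $2t$, then $y+2t$ explains the stable data almost as well as $y$. In the domain whose mutable mechanisms read $y+2t$ as $y$, it also explains the mutable data. Every predictor must err in one of the two domains.

The logarithm is needed, and so is a restriction on the shape of the likelihood.

**Proposition 3.2** (Sharpness). *Consider the graph $Y\to X_m\to X_s\leftarrow Y$ of the counter-example in [1], with $X_m$ mutable and $Y$ uniform on $[0,1)$, so that $\sigma^2=1/12$.*

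*(i) There are models satisfying Assumption 2.1, with $\mathcal R^*$ arbitrarily small, in which*
$$\min_{S'}\mathcal R(f_{S'})\ge\tfrac1{34}\,\mathcal R^*\log(\sigma^2/\mathcal R^*).$$

*(ii) If likelihoods may be indicators of a union of two intervals, there are models in which $\mathcal R^*\to0$ while $\min_{S'}\mathcal R(f_{S'})\to\sigma^2$.*

### 3.2 Identification of the Min-max Predictor

We first define how much information the stable variables must provide on average. Put $v_d=0$ and, for $j=d,\dots,1$,

$$v_{j-1}(y,u,x_{<j}):=\begin{cases}s_j(y)+\int v_j(y,u,x_{\le j})\,p_j\,d\nu_j(x_j),&j\in S,\\[2pt] \min_{x_j}v_j(y,u,x_{\le j}),&j\in M.\end{cases}\tag{1}$$

We call $I(y,u):=v_0(y,u)$ the **guaranteed information**. Alg. 1 corrects a pilot estimate using just this much information.

> **Algorithm 1** The stopped predictor $f_{\rm stop}$
>
> **INPUT:** The stable mechanisms, the order $\prec$, and a covariate vector $x$.
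>
> 1. Let $\tilde y$ be the smallest maximizer of $\sum_j\ell_j(y)$ on $[0,1]$.
> 2. Compute $I(\tilde y,u)$ from Eq. (1).
> 3. Let $\hat k$ be the largest $k\le d$ with $T_k(\tilde y)\le I(\tilde y,u)$.
>
> **OUTPUT:** $f_{\rm stop}(x):=\tilde y+N_{\hat k}(\tilde y)/I(\tilde y,u)$.

The function $v_k$ depends on $x_{\le k}$ only through variables that have a stable child after position $k$. If there are always at most $w$ of these, and each covariate takes at most $b$ values, step 2 needs at most $d\,b^{w+1}$ table updates.

**Theorem 3.3** (Min-max Risk and Predictor). *Suppose Assumptions 2.2 and 2.3 hold. Let $\Gamma:=\sup_{e\in\mathcal E}\mathbb E_e[1/T]$, which is of order $1/n$. Then*
$$\mathcal R^*=\big(1+\tilde O(n^{-1/4})\big)\,\Gamma .$$
*Moreover, $\mathcal R(f)=(1+\tilde O(n^{-1/4}))\,\mathcal R^*$ for*

*(i) $f=f_S$, when $\mathcal E=\mathcal E_G$;*

*(ii) $f=f_{\rm stop}$, when $\mathcal E=\mathcal E_\prec$.*

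*Proof Sketch:* In every domain, $f_S-Y\approx N/T$. On a fixed sparse DAG, $T$ concentrates, so the risk is about $\mathbb E[1/T]$. On a varying DAG, the mutable variables can correlate $T$ with $N$, but they cannot push $T$ much below $I$. The score stopped at level $I$ therefore has variance about $I$ in every domain. For the lower bound, we blur the value of $Y$ that the mutable mechanisms read. This makes them almost uninformative and barely changes the stable information.

We next measure the cost of not stopping. Let

$$g(z):=1+z\exp(z^2/2)\int_0^z\exp(-r^2/2)\,dr=1+z^2+\frac{z^4}{3}+\frac{z^6}{3\cdot5}+\cdots,$$

and let $z_*=1.150\ldots$ be the positive maximizer of $z^2/g(z)$. Put $\bar g(z):=z_*^2g(z)/g(z_*)$ for $|z|\le z_*$, and $\bar g(z):=z^2$ otherwise. For a standard normal $Z$, define

$$\kappa:=\mathbb E\,\bar g(Z)=1.197\ldots$$

**Theorem 3.4** (Exact Price of Subset Predictors). *Let $\mathcal E=\mathcal E_\prec$.*

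*(i) Under Assumptions 2.2 and 2.3, $\mathcal R(f_S)\le(\kappa+o(1))\,\mathcal R^*$.*

*(ii) Example 1 satisfies these assumptions, and for fixed $K$ and $m\to\infty$,*
$$\min_{S'\subseteq S}\mathcal R(f_{S'})\ge(\kappa-3/K-o(1))\,\mathcal R^*.$$

The exhaustive search thus has the same worst-case guarantee as keeping every stable variable. The unfavorable domain switches off the supply of information at a moment when the running estimate is unusually wrong.

### 3.3 An Exact Solution and Empirical Estimation

Stopping is exactly optimal in the following model. Each stable child of $Y$ satisfies

$$X_j=\alpha_j+\beta_jY+\sigma_j\varepsilon_j,$$

where the $\varepsilon_j$ are independent standard normals and $\alpha_j$, $\beta_j$, $\sigma_j>0$ are functions of its other parents. We require $s_j=\beta_j^2/\sigma_j^2$ to be a continuous function of $U$ and the mutable variables, whose ranges are compact. The law $p_0$ is arbitrary, with bounded conditional variance.

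Now $I(u)$ is the minimum of $T$ over the values of the mutable variables after $Y$. Let $t_j:=\min(T_j,I)-\min(T_{j-1},I)$. With auxiliary independent standard normals $\zeta_j$, define

$$\Sigma:=\sum_{j:\,t_j>0}\Big(t_j\frac{X_j-\alpha_j}{\beta_j}+\sqrt{t_j-t_j^2/s_j}\;\zeta_j\Big).$$

Let $\phi(u,z)$ be the mean of the density proportional to $p_0(y\mid u)\exp(zy-I(u)y^2/2)$.

**Proposition 3.5** (Exact Min-max Predictor). *For $\mathcal E=\mathcal E_\prec$ and every $n$, the predictor $\mathbb E_\zeta\,\phi(U,\Sigma)$ attains $\mathcal R^*$. If $p_0$ is Gaussian, then also $\mathcal R(f_S)\le\kappa\mathcal R^*$. Both claims hold for $\mathcal E_G$ if the $s_j$ do not depend on $U$.*

All our predictors use only stable mechanisms, so they can be computed from estimates obtained in the training domains.

**Proposition 3.6** (Estimated Mechanisms). *In the setting of Thm. 3.3, suppose that estimates $\hat p_0,\hat p_j$ with the correct parents satisfy Assumption 2.2. Suppose their logarithms, and the first $y$-derivatives of these, are uniformly within $\epsilon\le n^{-1/2}$ of the truth. Then the predictor $\hat f$ of Thm. 3.3 computed from the estimates satisfies*
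$$\mathcal R(\hat f)\le\big(1+\tilde O(n^{-1/4}+\epsilon\sqrt n)\big)\,\mathcal R^*.$$

## 4 Conclusion and Discussion

In regular high-dimensional causal regression, the min-max risk is determined by the stable Fisher information, and no subset search is needed to attain it. The whole stable set is asymptotically optimal on a fixed sparse DAG. When the DAG may vary, the predictor should stop at the guaranteed information, and the price of not stopping is at most $\kappa$.

**Limitations and Future Directions.** Thm. 3.3 is a first-order result and needs bounded influence. Without that assumption, and outside the Gaussian model, we have only the guarantee of Thm. 3.1. The recursion (1) can be expensive on wide graphs, although $f_S$ does not need it. We assume a scalar response, no hidden confounders, and a causal order shared by all domains. For a vector response, information matrices are not totally ordered, and we do not know the right analogue of stopping.

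# Appendix

## A Appendix for Sec. 3.1: The Whole Stable Set in Any Dimension

For a domain $e$, let $\mu^e_y$ be the following law of the covariates. Draw $U$ as in $e$. Then, in order, draw each stable $X_j$ from $\nu_j$ and each mutable $X_j$ from its kernel, with $y$ in place of the response. Kernels are extended arbitrarily to all real $y$.

Let $e_t$ be the domain whose mutable kernels read $Y-t$ in place of $Y$. It belongs to $\mathcal E$, and

$$P^{e_t}(dy,dx)=q(y,x)\,\mu^e_{y-t}(dx)\,dy.\tag{2}$$

### A.1 Proof for Thm. 3.1: Near-optimality of $f_S$

We use two facts about a log-concave density on the line. Its value at its mean is at least $\exp(-1)>1/3$ times its supremum [13]. Its fourth central moment is at most an absolute constant times its squared variance [14].

Suppose $f_S(x)\ge y+2t$. By log-concavity and the first fact,

$$q(y+2t,x)\ge\min\{q(y,x),\,q(f_S(x),x)\}\ge q(y,x)/3.$$

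Splitting on whether $f(x)\ge y+t$ and using Eq. (2), we get

$$\begin{aligned}P^e(f_S-Y\ge2t)&\le P^e(f-Y\ge t)+3\iint\mathbf 1\{f(x)<y+t\}\,q(y+2t,x)\,\mu_y^e(dx)\,dy\\&=P^e(f-Y\ge t)+3P^{e_{2t}}(f-Y<-t).\end{aligned}$$

Adding the mirror-image inequality gives $\rho_{2t}(f_S)\le(1+3+3)\rho_t(f)$.

Markov's inequality gives $\inf_f\rho_t(f)\le\mathcal R^*/t^2$. The predictor $\mathbb E[Y\mid U]$ gives $\mathcal R^*\le\sigma^2$ and, by the second fact, $\inf_f\rho_t(f)\le C_0\sigma^4/t^4$. So for any positive $r\in[\mathcal R^*,\sigma^2]$,

$$\mathcal R(f_S)\le\int_0^\infty8t\,\rho_{2t}(f_S)\,dt\le4r+56\int_{\sqrt r}^{\sigma^2/\sqrt r}\frac rt\,dt+56C_0\int_{\sigma^2/\sqrt r}^\infty\frac{\sigma^4}{t^3}\,dt.$$

The right side equals $r\,(4+28C_0+56\log(\sigma^2/r))$. Take $r=\mathcal R^*$, or let $r\downarrow0$ if $\mathcal R^*=0$. ∎

### A.2 Proof for Prop. 3.2: Sharpness

In both models $\mathcal R(f_\emptyset)=1/12$.

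**(i)** Fix $K\ge1$ and put $b=4^{-K}$. Let $D_l(a)$ be the half-open dyadic interval of length $2^{-l}$ that contains $a$. Given $Y=y$ and $X_m=a\in[0,1)$, the variable $X_s$ reports an interval. For each $0\le l<K$ with $y\in D_l(a)$, it reports $D_l(a)$ with probability $4^lb$. These probabilities sum to less than $1/3$. With the remaining probability it reports $D_K(y)$.

Every likelihood is a constant times the indicator of the reported interval. Hence Assumption 2.1 holds, and $f_S$ is the midpoint of that interval. In the domain $X_m=Y$, each level $l<K$ contributes $4^lb\cdot4^{-l}/12$ to its risk. So both subset predictors have worst-case risk at least $Kb/12$.

Consider instead predicting $a$ when the reported level is below $K$, and the midpoint otherwise. If $l_0<K$ is the largest level with $y\in D_{l_0}(a)$, then $|y-a|\le2^{-l_0}$. The risk given $(y,a)$ is therefore at most

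$$4^{-l_0}\cdot\tfrac43\,4^{l_0}b+b/4<2b.$$

In a domain with constant $X_m$, the response is uniform on $D_K(Y)$ given that cell and all covariates. Thus $b/12\le\mathcal R^*\le2b$. It follows that $\log(\sigma^2/\mathcal R^*)\le K\log4$ and $Kb/12\ge K\mathcal R^*/24$. Since $24\log4<34$, the claim follows.

**(ii)** Cut $[0,1)$ into $K$ equal cells and let $X_m\in\{1,\dots,K\}$. Let $X_s$ be the index of the cell of $Y$, except that $X_s=X_m$ when $Y$ lies in the first cell. Predicting the midpoint of cell $X_s$ has risk at most $2/K$ in every domain.

When $X_m$ is the cell of $Y$, the predictor $f_S$ averages the midpoints of that cell and the first cell. It is then within $1/K$ of $Y/2$, so its risk tends to $\mathbb E(Y/2)^2=1/12$. ∎

## B Appendix for Sec. 3.2: Identification of the Min-max Predictor

Throughout, Assumption 2.2 holds and $n$ is large in terms of $\Lambda$. We usually condition on $(Y,U)=(y,u)$ and write $\mathbb E$ for the conditional expectation. An event is *typical* if its conditional probability is $1-O(n^{-10})$, uniformly in $e,y,u$.

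Given the variables before $X_j$, the score $\ell_j'(y)$ has mean zero and variance $s_j$, and $\ell_j''(y)$ has mean $-s_j$. So in every domain, $N_k$ is a martingale with predictable variation $T_k$ and increments bounded by $\Lambda$. At most $n$ increments are nonzero. Also $s_j\le\Lambda$ and $\partial_ys_j=O(1)$. Letting $y'\to y$ in Assumption 2.2(ii) gives

$$2n/\Lambda\le T\le\Lambda n.$$

In particular, $\Gamma$ is of order $1/n$ and $N/T$ is bounded.

### B.1 Three Lemmas

Write $L:=\sum_j\ell_j$ and $h_n:=n^{-1/2}\log^2n$.

**Lemma B.1.** *Typically, all of the following hold.*

*(a) $|N_k-N_l|=\tilde O(1+\sqrt{T_k-T_l})$ for all $l\le k$.*

*(b) $N_k(y+h)=N_k-hT_k+\tilde O(1)$ for all $k$ and all $|h|\le h_n$.*

*(c) $|N|\le\sqrt n\log n$, and $L(y+h)-L(y)\le-\log^4n/(2\Lambda)$ for all $|h|\ge h_n$.*

*Here $y+h\in[0,1]$. In particular, $|\tilde y-y|\le h_n$.*

*Proof.* (a) Freedman's inequality [15] gives, for each $l$,

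$$P(\exists k\ge l:\ |N_k-N_l|\ge a,\ T_k-T_l\le v)\le2\exp\big(-a^2/(2v+2\Lambda a)\big).$$

Take $a=\sqrt v\log^2n$. A union bound over $v=1,2,4,\ldots\le2\Lambda n$ and the $n+1$ relevant values of $l$ proves (a).

(b) By Azuma's inequality, typically $\sum_{j\le k}\ell_j''(y)=-T_k+\tilde O(\sqrt n)$ for all $k$. Now apply Taylor's formula, using $|\ell_j'''|\le\Lambda$.

(c) Let $\Delta(\theta)$ be the sum of the $\ell_j'(\theta)$, each centered by its conditional mean under the true value $y$. Then $\Delta(y)=N$, and $\Delta$ is $2\Lambda n$-Lipschitz. Azuma's inequality on a grid of mesh $1/n$ shows that typically $\sup|\Delta|\le\sqrt n\log n$.

The conditional mean of $\ell_j(y+h)-\ell_j(y)$ is minus a KL divergence. So Assumption 2.2(ii) gives

$$L(y+h)-L(y)\le-nh^2/\Lambda+|h|\sup|\Delta|.$$

For $|h|\ge h_n$, this is at most $-nh_n^2/(2\Lambda)$. ∎

**Lemma B.2.** *Typically $f_S-y=\tilde O(n^{-1/2})$. In every domain,*
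$$\mathbb E_e(f_S-Y)^2=\mathbb E_e[N^2/T^2]+\tilde O(n^{-3/2}).$$

*Proof.* Work on the event of Lemma B.1. The difference $f_S-y$ is the mean of the density proportional to $Q(h):=q(y+h,x)/q(y,x)$. Since $Q(0)=1$ and $\log Q$ is $O(n)$-Lipschitz, $1/\int Q=O(n)$. By (c), this density has mass $O(n^{-10})$ outside $[-h_n,h_n]$, which proves the first claim.

Suppose $y\in[h_n,1-h_n]$. Integrating (b) gives

$$\log Q(h)=hN-h^2T/2+\tilde O(n^{-1/2})\quad\text{for }|h|\le h_n.$$

The normal law $\mathcal N(N/T,1/T)$ has mass and absolute first moment $O(n^{-10})$ outside this window, because $|N/T|\le h_n/2$. Inside the window, the two normalized densities agree to relative error $\tilde O(n^{-1/2})$. Their means therefore differ by $\tilde O(1/n)$, and $(f_S-y)^2=N^2/T^2+\tilde O(n^{-3/2})$.

The remaining values of $y$ have probability $O(h_n)$, and both squares are typically $\tilde O(1/n)$ there. Both squares are always bounded, so atypical events are negligible. ∎

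For a domain $e$, let $F_e(\xi,y,u)$ be the mean of $T(y)$ when $U=u$, the true response is $y$, and the mutable kernels read $\xi$.

**Lemma B.3.** *Suppose that $F_e(\xi,y,u)=F_e(\xi,\xi,u)+O(n|y-\xi|)$ for all $\xi,y\in[0,1]$ and all $u$. Then*
$$\mathcal R^*\ge\mathbb E_e[1/F_e(Y,Y,U)]-O(n^{-4/3}).$$

*Proof.* We use the van Trees inequality [12]. Consider a smooth dominated model with Fisher information $F(y)$, and an absolutely continuous prior density $\lambda$ that vanishes at the ends of its interval. Every estimator then has Bayes risk at least $1/(\int F\lambda+\int\lambda'^2/\lambda)$.

Let $\delta=n^{-1/3}$. Draw $t$ from the density $\omega(t)=\delta^{-1}\cos^2(\pi t/(2\delta))$ on $[-\delta,\delta]$, sample from the domain $e_t$, and put $\xi=Y-t$. The risk of any predictor $f$ in this mixture is at most $\mathcal R(f)$.

Condition on $U=u$ and on a value $\xi\in[\delta,1-\delta]$. Then $Y$ has density $\lambda(y)\propto p_0(y\mid u)\,\omega(y-\xi)$, for which $\int\lambda'^2/\lambda=O(\delta^{-2})$. Given also $Y=y$, the later covariates have density $\prod_{j\in S}p_j$ with respect to $\mu^e_\xi(\cdot\mid u)$. This measure does not depend on $y$. Their Fisher information is thus $\mathbb EN^2=F_e(\xi,y,u)$. The conditional risk is therefore at least

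$$\frac1{F_e(\xi,\xi,u)+O(n\delta+\delta^{-2})}=\frac{1}{F_e(\xi,\xi,u)}-O(n^{-4/3}).$$

On $[\delta,1-\delta]$, the density of $\xi$ given $u$ is $(1+O(\delta))\,p_0(\xi\mid u)$. The rest of $[0,1]$ has $p_0$-mass $O(\delta)$. Integrating over $\xi$ and $u$ finishes the proof. ∎

### B.2 Proof for Thm. 3.3(i): Fixed DAG

Every kernel can be written as a function of the parents and an independent uniform noise. Freezing the noises of the mutable variables shows that every domain is a mixture of domains with deterministic mutable mechanisms, as in [1]. So $\mathcal R(f_S)$ and $\Gamma$ are suprema over such domains. Fix one of them, $e$.

Given $\xi,y,u$, the information $T$ is a function of the $n$ independent stable noises. Changing the noise of $X_j$ changes $s_i$ only for stable descendants $X_i$ of $X_j$. By Assumption 2.3, it changes $T$ by at most $\Lambda^2$. The Efron–Stein and McDiarmid inequalities give $\mathrm{Var}\,T=O(n)$ and, typically, $T=\mathbb ET+\tilde O(\sqrt n)$.

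Take $\xi=y$ and write $F=F_e(y,y,u)=\mathbb ET=\mathbb EN^2$. Both $\mathbb E[N^2/T^2]$ and $\mathbb E[1/T]$ then equal $1/F+\tilde O(n^{-3/2})$. Lemma B.2 yields

$$\mathcal R(f_S)\le\Gamma+\tilde O(n^{-3/2}).$$

For general $\xi$, differentiating under the integral gives

$$\partial_yF_e(\xi,y,u)=\mathbb E[\partial_yT]+\mathrm{Cov}(T,N).$$

This is $O(n)$ by the Cauchy–Schwarz inequality. So Lemma B.3 applies to $e$. Taking the supremum over $e$ gives $\mathcal R^*\ge\Gamma-O(n^{-4/3})$. Since $\mathcal R^*\le\mathcal R(f_S)$, the claim follows. ∎

### B.3 Proof for Thm. 3.3(ii): Varying DAG

**Step 1: one stable variable has a bounded effect on the value.** Fix a stable $j$. Let $D$ consist of $j$ and its descendants in $G_{\overline M}$, all of which are stable. We claim that if $x_{\le k}$ and $x'_{\le k}$ agree outside $D$, then

$$|v_k(x_{\le k})-v_k(x'_{\le k})|\le\Lambda\,\#\{i\in D:i>k\}.$$

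This holds for $k=d$. To pass from $k$ to $k-1$, consider three cases.

- If $k$ is mutable, taking the minimum over $x_k$ preserves the bound.
- If $k$ is stable and outside $D$, its parents are outside $D$. Hence $s_k$ and $p_k$ agree for the two histories.
- If $k\in D$, the values of $s_k$ differ by at most $\Lambda$. The bound on $v_k$ holds for every pair $x_k,x_k'$, so it survives integration.

In particular, $v_j$ varies by at most $\Lambda^2$ as a function of $x_j$.

**Step 2: the information cannot fall much below $I$.** Telescoping Eq. (1) gives the pathwise identity

$$T-I=\sum_{j\in S}\Big(v_j-\int v_j\,p_j\,d\nu_j\Big)+\sum_{j\in M}(v_j-v_{j-1}).\tag{3}$$

The first sum is a martingale with increments bounded by $\Lambda^2$. The second is nonnegative. So in every domain $\mathbb ET\ge I$, and by Azuma's inequality, typically

$$T\ge I-\tilde O(\sqrt n).\tag{4}$$

The functions $v_j$ are continuous, so Borel minimizers exist in Eq. (1). Call a domain *greedy* if its mutable variables after $Y$ follow these minimizers. In a greedy domain the second sum vanishes and $\mathbb ET=I$. In particular, $2n/\Lambda\le I\le\Lambda n$.

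Any domain can be made greedy without changing the law of $(Y,U)$. Eq. (4) for all domains, and Jensen's inequality for greedy ones, therefore give

$$\Gamma=\sup_e\mathbb E_e[1/I(Y,U)]+\tilde O(n^{-3/2}).\tag{5}$$

**Step 3: the lower bound.** Let a greedy domain $e$ read $\xi$ while the true response is $y$. Evaluate Eq. (3) at $\xi$, so that its second sum vanishes. The versions of $p_j$ at $y$ and at $\xi$ are $O(|y-\xi|)$ apart in total variation. By Step 1, each term of the first sum thus has mean $O(|y-\xi|)$. Since $T(y)-T(\xi)=O(n|y-\xi|)$,

$$F_e(\xi,y,u)=I(\xi,u)+O(n|y-\xi|).\tag{6}$$

Lemma B.3 and Eq. (5) give $\mathcal R^*\ge\Gamma-O(n^{-4/3})$.

Step 2 also gives $I(y,u)\le F_e(\xi,y,u)$. Combining this with Eq. (6) and exchanging $y$ and $\xi$ shows that $I(\cdot,u)$ is $O(n)$-Lipschitz.

**Step 4: the upper bound.** Fix any domain, and let $k^*$ be the largest $k$ with $T_k\le I(y,u)$. The event $\{j\le k^*\}=\{T_j\le I\}$ is determined before $X_j$ is drawn. Hence

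$$\mathbb EN_{k^*}^2=\mathbb ET_{k^*}\le I.$$

Work on the typical event of Lemma B.1 and Eq. (4), and put $h=\tilde y-y$. Replacing $y$ by $\tilde y$ changes $I$ and every $T_k$ by $\tilde O(\sqrt n)$. At either argument, the stopped information is within $\Lambda$ of $\min(T,I)$. By Eq. (4), both $T_{k^*}$ and $T_{\hat k}$ therefore equal $I+\tilde O(\sqrt n)$.

Lemma B.1(a) holds for all pairs of indices at once, so $N_{\hat k}-N_{k^*}=\tilde O(n^{1/4})$. Lemma B.1(b) now gives

$$f_{\rm stop}-y=h+\frac{N_{\hat k}-hT_{\hat k}+\tilde O(1)}{I(\tilde y,u)}=\frac{N_{k^*}}{I}+\tilde O(n^{-3/4}).\tag{7}$$

Since $f_{\rm stop}$ is bounded, $\mathbb E(f_{\rm stop}-y)^2\le1/I+\tilde O(n^{-5/4})$. By Eq. (5), $\mathcal R(f_{\rm stop})\le\Gamma+\tilde O(n^{-5/4})$. Together with Step 3, this proves the theorem. ∎

### B.4 Proof for Thm. 3.4: Exact Price of Subset Predictors

**A superharmonic function.** The power series shows that $g''-zg'-2g=0$. It also shows that $g(z)/z^2$ is strictly convex as a function of $z^2$, and tends to infinity at both ends. Its derivative at $z^2=1$ is $-1+\sum_{k\ge1}k/(2k+1)!!=-1/2$. So $z_*$ is unique and exceeds $1$.

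By the choice of $z_*$, the function $\bar g$ is continuously differentiable and $\bar g(z)\ge z^2$. Away from $\pm z_*$, its second derivative is bounded. Define

$$H(w,t):=\begin{cases}t^{-1}\bar g(w/\sqrt t),&t\ge1,\\ \mathbb E\,\bar g(w+\sqrt{1-t}\,Z),&t<1.\end{cases}$$

Then $H\ge0$, $H(0,0)=\kappa$, and $H(w,t)\ge w^2/t^2$ for $t\ge1$.

For $t<1$ we have $H_t+\frac12H_{ww}=0$. For $t>1$ and $z=w/\sqrt t$,

$$H_t+\tfrac12H_{ww}=\frac{\bar g''-z\bar g'-2\bar g}{2t^2}.$$

This is zero for $|z|<z_*$, and equals $(1-2z^2)/t^2<0$ for $|z|>z_*$.

The function $H$ is locally Lipschitz, and $H_w$ is Lipschitz in $w$. So its convolution $H^\eta$ with a smooth probability density supported in a disc of radius $\eta$ satisfies $H^\eta_t+\frac12H^\eta_{ww}\le0$ everywhere. On bounded ranges of $t$, we have $|H^\eta-H|\le C\eta(1+w^2)$, and the derivatives of $H^\eta$ up to order three are at most $C_\eta(1+w^2)$.

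**Proof of (i).** Put $I_0=I-n^{2/3}$, $w_k=N_k/\sqrt{I_0}$ and $t_k=T_k/I_0$. Both $t_k$ and $\mathbb Ew_k^2$ are $O(1)$. At each of the $n$ stable steps, $w_k$ moves by $O(n^{-1/2})$. The move has conditional mean zero and conditional variance $t_k-t_{k-1}$, which is predictable.

By Taylor's formula, each such step increases $\mathbb EH^\eta(w_k,t_k)$ by at most $C'_\eta n^{-3/2}$. Letting $n\to\infty$ and then $\eta\to0$ gives $\mathbb EH(w_d,t_d)\le\kappa+o(1)$.

By Eq. (4), typically $t_d\ge1$, and then $H(w_d,t_d)\ge I_0N^2/T^2$. Hence $\mathbb E[N^2/T^2]\le(\kappa+o(1))/I$. Lemma B.2, Eq. (5) and Thm. 3.3 finish the proof.

**Proof of (ii).** Let $B$ be a Brownian motion and $\tau:=\inf\{t\ge1:|B_t|\ge z_*\sqrt t\}$. By Itô's formula, $H(B_{t\wedge\tau},t\wedge\tau)$ is a martingale for $t\ge1$, with mean $\kappa$. Before time $\tau$ it is at most $z_*^2/t$. Taking $t=K/2$ gives

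$$\mathbb E\big[B_\tau^2/\tau^2;\ \tau<K/2\big]\ge\kappa-2z_*^2/K\ge\kappa-3/K.\tag{8}$$

In Example 1, an assay that is on has information $s(y)=1/((1+y)(2-y))$, and at least $m$ assays are always on. By Pinsker's inequality, the assumptions hold with $\Lambda=9K$. We have $I=m\,s(y)$, so Thm. 3.3 gives

$$\mathcal R^*=(1+o(1))\,\gamma/m,\qquad\gamma:=\int_0^1\frac{dy}{s(y)}.$$

Let $S'$ contain $m_b$ assays from block $b$. The assays are independent given $Y$ and $do(x_M)$. So $f_{S'}$ is the whole-set predictor of the model that keeps only the assays in $S'$.

*Case 1: some $m_b\le m/2$.* Set $A_0=b$ and all switches to zero. Then $f_{S'}$ is a function of at most $m/2$ informative assays. Apply Lemma B.3 to the model with $\lceil m/2\rceil$ assays that are always on. It shows that the risk is at least $(2-o(1))\gamma/m$, which suffices because $\kappa<2$.

*Case 2: every $m_b>m/2$.* The reduced model satisfies Assumption 2.2 with $\Lambda=9K$, and it has more than $Km_1/2$ assays. Compute $N_k$ and $T_k$ in this model. Set $A_0=1$, and keep all assays on until $|N_k|\ge z_*\sqrt{T_k}$ first holds at or after the end of block 1. Then switch off all remaining assays. This domain belongs to $\mathcal E_\prec$.

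Given $y$, the scores of assays that are on are i.i.d. Rescale time by $m_1$ and the score by $\sqrt{m_1s(y)}$. The functional in Eq. (8) is nonnegative. It is also continuous at almost every Brownian path, since such a path crosses the boundary as soon as it touches it. Donsker's theorem and Fatou's lemma give

$$\liminf_{m_1\to\infty}\ m_1s(y)\,\mathbb E[N^2/T^2]\ge\kappa-3/K.$$

Integrate over $y$ with Fatou's lemma, and apply Lemma B.2. Since $m_1\le m$, this gives $\mathcal R(f_{S'})\ge(\kappa-3/K-o(1))\gamma/m$. The error terms are uniform in $S'$, because the truncated random walk depends on $S'$ only through $m_1>m/2$. ∎

## C Appendix for Sec. 3.3: An Exact Solution and Empirical Estimation

### C.1 Proof for Prop. 3.5: Exact Min-max Predictor

Fix a domain and condition on $(Y,U)$. The weights $t_j$ are predictable, and $\sum_jt_j=I$ because $T\ge I$ always. So $\Sigma-IY=\sum_j\eta_j$, where each $\eta_j$ is $\mathcal N(0,t_j)$ given the past.

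For real $\theta$, the process $\exp\big(\mathrm i\theta\sum_{j\le k}\eta_j+\frac12\theta^2\sum_{j\le k}t_j\big)$ is a bounded martingale. Hence $\Sigma\sim\mathcal N(IY,I)$ given $(Y,U)$, in every domain.

The risk of $\phi(U,\Sigma)$ therefore depends on the domain only through the law of $U$. Averaging over $\zeta$ cannot increase it, by Jensen's inequality.

Now keep the law of $U$, and set the later mutable variables to a Borel minimizer of $T$, as a function of $U$ alone. In this domain $t_j=s_j$ and $\phi(U,\Sigma)=\mathbb E[Y\mid X]$, so no predictor does better. This proves optimality. If the $s_j$ do not depend on $U$, the minimizer can be taken constant, so the argument stays within $\mathcal E_G$.

Finally, let $p_0=\mathcal N(a,1/s_0)$, where $a$ and $s_0$ depend on $U$, and condition on $U$ only. Include the prior in $N$ and $T$ as an initial increment $s_0(a-Y)$ of variance $s_0$. Then $f_S-Y=N/T$ exactly, and $T\ge I_0:=s_0+I$.

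All increments are conditionally Gaussian with predictable variances. Itô's formula for $H^\eta$, followed by $\eta\to0$, shows that $H(N_k/\sqrt{I_0},T_k/I_0)$ is a supermartingale started at $\kappa$. Thus $\mathbb E[N^2/T^2\mid U]\le\kappa/I_0$. The first part gives $\mathcal R^*=\sup_e\mathbb E_e[1/I_0]$, and the claim follows. ∎

### C.2 Proof for Prop. 3.6: Estimated Mechanisms

Let $\hat P^e$ be the law obtained from $P^e$ by replacing $p_0$ and the stable $p_j$ with their estimates. Each of these $n+1$ conditional likelihood ratios has second moment $1+O(\epsilon^2)$. Hence $\chi^2(P^e\|\hat P^e)=O(n\epsilon^2)$. By the Cauchy–Schwarz inequality, for any bounded $\psi$,

$$|\mathbb E_e\psi-\hat{\mathbb E}_e\psi|=O(\epsilon\sqrt n)\,(\hat{\mathbb E}_e\psi^2)^{1/2}.$$

Under $\hat P^e$, the squared error of $\hat f$ is bounded, and it is typically $\tilde O(1/n)$ by Lemma B.2 or Eq. (7). Taking it as $\psi$ and applying Thm. 3.3 to the fitted model gives

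$$\mathcal R(\hat f)\le\hat\Gamma+\tilde O(n^{-5/4}+\epsilon/\sqrt n).$$

Taking $\psi=1/T$ and using $\hat T=T+O(n\epsilon)$ gives $\hat\Gamma\le\Gamma+O(\epsilon/\sqrt n)$. Thm. 3.3 for the true model completes the proof. ∎
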